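\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\ang}[1]{\langle #1\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{On excluding Froissart doublets by deflation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beckermann, Labahn and Matos bounded the chordal distance between a zero and a
pole of a rational function from below by a measure of numerical coprimeness.
We derive their bound in a few lines from the factorization of $z^m-a^m$, with
no case distinction. The argument gives the stronger of their two estimates on
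every subset of the plane. We also give a short proof of their upper bound for
the pseudo-inverse of a Sylvester type matrix, with $\sqrt2$ in place of
$1+\sqrt\ell$. The accompanying lower bound turns out to be false, and we prove
a substitute.
\end{abstract}

\section{Introduction}

Write $\C_k[z]$ for the complex polynomials of degree at most $k$, with
$\C_{-1}[z]=\{0\}$, and consider a rational function
$$
   r=\frac pq,\qquad p\in\C_m[z],\quad q\in\C_n[z],\quad q\neq0 .
$$
A zero and a pole of $r$ lying close together form a Froissart doublet
\cite{Froissart}. Such pairs are a familiar nuisance in Pad\'e approximation,
and one would like to rule them out by means of a computable quantity. A natural
candidate is the coprimeness parameter from the work on numerical gcds in
\cite{BL,Cor}. Another is the condition number of a Sylvester type matrix, as
proposed in \cite{BM}.

Both are studied by Beckermann, Labahn and Matos in \cite{BLM}.\footnote{All
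theorem numbers and comments refer to the arXiv version of May 2016. We have not
compared it with the journal version.} The purpose of this note is to simplify
the proofs of
\begin{itemize}
  \item their main theorem on Froissart doublets \cite[Theorem~2.5]{BLM}, which
  separates zeros from poles in terms of the coprimeness parameter on a set
  $K\subset\C$, for both the $1$-norm and the $2$-norm;
  \item their comparison of rectangular and square Sylvester matrices
  \cite[Theorem~2.3]{BLM}, as far as it is true.
\end{itemize}

As reported in \cite{BLM}, the first result had been announced in
\cite[\S4]{BL} for the $1$-norm and $K=\C$, and proved in \cite[Lemma~6.1]{BM}
for the $2$-norm and the closed unit disk $K=\D$. The only proof of the general
case known to us is that of \cite{BLM}. It reverses the polynomials to bring one
root into $\D$, distinguishes which root has the larger modulus, estimates a
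double sum for each of the two norms, and compares geometric sums in order to
reach the chordal metric. We keep its starting point, which is to evaluate $p$
at a root of $q$, but need none of these four steps. Instead we divide out the
root $a$ of $p$ and observe that multiplying the quotient by $z^m-a^m$ causes no
cancellation. The question of how large $p(z)/(z-a)$ can be is classical, and
Donaldson and Rahman \cite{DR} obtained a finer answer than ours in the
$2$-norm. We do not use their result.

For the second result, a right inverse is built in \cite{BLM} from the inverse
of the square matrix and $\ell$ shifts of one solution of a B\'ezout equation.
We borrow the idea of shifting solutions, but shift by multiples of $m+n$, so
that again the coefficients do not overlap. The resulting bound is independent
of $\ell$.

The statements, together with examples marking their limits, are collected in
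\S2 and proved in \S3. Some remaining questions are listed in \S4.

\section{Main results}

We fix $m,n\ge0$ and $s\in\{1,2\}$. The coefficient vector of a polynomial $f$
is $\vect(f)$, and we abbreviate
$$
   \|f\|_s=\|\vect(f)\|_s,\qquad \|(f,g)\|_2=\sqrt{\|f\|_2^2+\|g\|_2^2}.
$$

\subsection{Coprimeness and Froissart doublets}

For $x\in\C$ put $N_{k,1}(x)=\max(1,|x|^k)$ and
$N_{k,2}(x)=(\sum_{j=0}^k|x|^{2j})^{1/2}$. H\"older's inequality then reads
\begin{equation}\label{holder}
   |f(x)|\le\|f\|_s\,N_{k,s}(x),\qquad f\in\C_k[z].
\end{equation}
The following quantities are those of \cite{BLM}.

\begin{definition}
The coprimeness parameters of $p\in\C_m[z]$ and $q\in\C_n[z]$ on $K\subset\C$
are
\begin{align*}
  \epsilon_{K,1}(p,q)&=\inf_{x\in K}\ \max\left\{\frac{|p(x)|}{N_{m,1}(x)},
      \frac{|q(x)|}{N_{n,1}(x)}\right\},\\
  \epsilon_{K,2}(p,q)&=\inf_{x\in K}\left(\frac{|p(x)|^2}{N_{m,2}(x)^2}
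      +\frac{|q(x)|^2}{N_{n,2}(x)^2}\right)^{1/2}.
\end{align*}
The chordal distance of $x,y\in\C$ is
$\chi(x,y)=|x-y|/\sqrt{(1+|x|^2)(1+|y|^2)}$.
\end{definition}

\begin{theorem}\label{thm_doublet}
Let $K\subset\C$, $p\in\C_m[z]$, $q\in\C_n[z]$, and let $z_p,z_q\in\C$ satisfy
$p(z_p)=q(z_q)=0$. Then
\begin{align}
  \epsilon_{K,s}(p,q)&\le 2m\,\|p\|_s\,\chi(z_p,z_q)
      \qquad\text{if } z_q\in K,\label{bound_p}\\
  \epsilon_{K,s}(p,q)&\le 2n\,\|q\|_s\,\chi(z_p,z_q)
      \qquad\ \text{if } z_p\in K.\label{bound_q}
\end{align}
In particular, for nonzero $p,q$ and $z_p,z_q\in K$,
\begin{equation}\label{bound_min}
  \chi(z_p,z_q)\ \ge\ \frac12\,
  \frac{\epsilon_{K,s}(p,q)}{\min\bigl(m\|p\|_s,\ n\|q\|_s\bigr)} .
\end{equation}
\end{theorem}

In \cite[Theorem~2.5]{BLM} inequality \eqref{bound_min} is stated with a maximum
in the denominator, the minimum being claimed only for $K\subset\D$ or
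$1/K\subset\D$. Theorem~\ref{thm_doublet} gives both assertions and removes the
restriction on $K$. The factor $2$ can moreover be lowered to $\sqrt2$, see
Remark~\ref{rem_sqrt2}.

\begin{remark}
The statement in \cite{BLM} does not say that the roots belong to $K$, but its
proof relies on this, and the hypothesis cannot be dropped. Indeed, let $m=n=1$,
$K=\{1\}$ and $p=z$, so that $\epsilon_{K,s}(p,q)\ge1/\sqrt2$ for every $q$, and
let $\delta>0$ be small. For $q=z-\delta$ neither root is in $K$, and the
version with the maximum fails. For $q=\delta(z-1)$ only one root is in $K$, and
the version with the minimum fails. By Theorem~\ref{thm_doublet}, one root in
$K$ suffices for the former and two for the latter.
\end{remark}

\subsection{Sylvester type matrices}

In this subsection $m+n\ge1$ and $p/q$ is nondegenerate, meaning that $p,q$ are
coprime and that $\deg p=m$ or $\deg q=n$.

\begin{definition}
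For an integer $\ell\ge0$, let $S^{(\ell)}$ be the matrix, in the monomial
bases, of the map
$$
   \C_{n+\ell-1}[z]\times\C_{m+\ell-1}[z]\to\C_{m+n+\ell-1}[z],
   \qquad (u,v)\mapsto pu+qv .
$$
We write $\gamma_\ell=\|(S^{(\ell)})^\dagger\|_2$ for the norm of its
pseudo-inverse.
\end{definition}

Nondegeneracy is the classical condition for the square Sylvester matrix
$S^{(0)}$ to be invertible. The assertion of \cite[Theorem~2.3]{BLM} is
\begin{equation}\label{claimed}
   \gamma_0\le\gamma_\ell\le(1+\sqrt\ell)\,\gamma_0 .
\end{equation}
Part (a) of the next theorem implies the right-hand inequality for all
$\ell\ge0$. Part (b) takes the place of the left-hand one, which is disproved in
Example~\ref{ex_small}.

\begin{theorem}\label{thm_sylvester}
For every $\ell\ge0$ the matrix $S^{(\ell)}$ has full row rank, and
\begin{itemize}
  \item[\bf(a)] $\gamma_\ell\le\sqrt2\,\gamma_0$, and even
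  $\gamma_\ell\le\gamma_0$ if $m+n$ divides $\ell$;
  \item[\bf(b)] $\gamma_\ell\le2d\,(1+\sqrt{d+1})\,\gamma_{\ell+1}$, where
  $d=\max(m,n)+\ell$.
\end{itemize}
\end{theorem}

Hence, for each fixed $\ell$, the numbers $\gamma_\ell$ and $\gamma_0$ agree up
to a factor polynomial in $m+n$. In this sense the conclusion drawn in
\cite{BLM}, that the choice of $\ell$ matters little, remains correct. This
applies in particular to the matrix $S^{(1)}$ of \cite{BM}.

\begin{example}\label{ex_small}
Let $m=n=1$, $p=2+z$ and $q=1+2z$. The symmetric matrix
$S^{(0)}=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ has
eigenvalues $1$ and $3$, so $\gamma_0=1$. For a row vector
$y=(y_0,\dots,y_{\ell+1})$ we have
\begin{align*}
  \|yS^{(\ell)}\|_2^2
  &=\sum_{j=0}^{\ell}\bigl(|2y_j+y_{j+1}|^2+|y_j+2y_{j+1}|^2\bigr)\\
  &=\|y\|_2^2+\sum_{j=1}^{\ell}|y_j|^2+4\sum_{j=0}^{\ell}|y_j+y_{j+1}|^2 .
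\end{align*}
If $\ell\ge1$, the last two sums vanish together only for $y=0$. All singular
values of $S^{(\ell)}$ therefore exceed $1$, and $\gamma_\ell<\gamma_0$ for
every $\ell\ge1$. The gap in the proof in \cite{BLM} is a block formula for the
pseudo-inverse, which in general yields only a right inverse.
\end{example}

No factor polynomial in $m+n+\ell$ can repair the left-hand side of
\eqref{claimed} for all $\ell$ at once, as a second example shows.

\begin{example}\label{ex_large}
Let $\ell\ge1$, $m=2\ell$, $n=1$, $p=(z-1)^{2\ell}$ and $q=1$. The preimage of
$z^m$ under $S^{(0)}$ is $(1,z^m-p)$, which has norm $\|p\|_2$. Thus
\eqref{holder} at $x=-1$ gives
$$
   \gamma_0\ge\|p\|_2\ge 4^\ell/\sqrt{2\ell+1}.
$$
On the other hand, let $c$ be the coefficient of $z^{3\ell}$ in
$f\in\C_{3\ell}[z]$. Then $u=c(z+1)^\ell$, $v=f-pu$ is a preimage of $f$ under
$S^{(\ell)}$. On the unit circle, with $t=|z+1|\in[0,2]$, we have
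$|z-1|^2|z+1|=(4-t^2)t\le16/\sqrt{27}<3.1$. By Parseval's identity,
$\|u\|_2\le2^\ell|c|$ and $\|pu\|_2\le3.1^\ell|c|$, so
$\gamma_\ell\le1+2^\ell+3.1^\ell$. The ratio $\gamma_0/\gamma_\ell$ therefore
grows exponentially.
\end{example}

\section{Proofs of Theorems}

We write $\ang{x}=\max(1,|x|)$, so that $\sqrt{1+|x|^2}\le\sqrt2\,\ang{x}$.

\begin{lemma}\label{lem}
If $a\in\C$ and $f=(z-a)h\in\C_k[z]$ with $h$ a polynomial, then
$\ang a\|h\|_s\le k\|f\|_s$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{identity}
   (z^k-a^k)\,h=\sum_{j=0}^{k-1}a^{j}z^{k-1-j}f .
\end{equation}
Since $\deg h<k$, the coefficient vector on the left is $-a^k\vect(h)$ followed
by $\vect(h)$. Taking norms gives $\ang a^k\|h\|_s\le k\ang a^{k-1}\|f\|_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_doublet}]
Let $a=z_p$, $b=z_q\in K$ and $p=(z-a)h$. Applying \eqref{holder} to $h$ and to
$zh$, we get $\ang b|h(b)|\le\|h\|_sN_{m,s}(b)$. Since $q(b)=0$, this and
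Lemma~\ref{lem} give
$$
  \epsilon_{K,s}(p,q)\le\frac{|p(b)|}{N_{m,s}(b)}
  \le\frac{|a-b|}{\ang b}\,\|h\|_s
  \le\frac{|a-b|}{\ang a\ang b}\,m\|p\|_s
  \le2m\|p\|_s\,\chi(a,b).
$$
This is \eqref{bound_p}. Exchanging $(p,m)$ and $(q,n)$ yields \eqref{bound_q}.
\end{proof}

\begin{remark}\label{rem_sqrt2}
A better constant comes from using the exact norm of the left-hand side of
\eqref{identity}. Take $f=p$, $k=m\ge1$ and $\tau=|a|^s$. Then
$$
  (1+\tau^m)\|h\|_s^s\le\Bigl(\sum_{j=0}^{m-1}|a|^j\Bigr)^s\|p\|_s^s
  \le m^{s-1}\|p\|_s^s\sum_{j=0}^{m-1}\tau^j .
$$
Moreover, because $(1-\tau^j)(1-\tau^{m-j})\ge0$,
$$
  (1+\tau)\sum_{j=0}^{m-1}\tau^j=\sum_{j=0}^{m-1}(\tau^j+\tau^{m-j})
  \le m(1+\tau^m).
$$
Hence $\sqrt{1+|a|^2}\,\|h\|_s\le(1+\tau)^{1/s}\|h\|_s\le m\|p\|_s$, and the
proof above gives \eqref{bound_p}--\eqref{bound_min} with $\sqrt2$ instead of
$2$. For $s=1$ no smaller absolute constant is possible, since equality holds
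for $m=n=1$, $p=z$, $q=z-1$ and $K=\{0,1\}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm_sylvester}]
The pseudo-inverse returns the solution of least norm. Therefore $S^{(\ell)}$
has full row rank and $\gamma_\ell\le C$ if and only if every
$f\in\C_{m+n+\ell-1}[z]$ has a preimage $(u,v)$ under $S^{(\ell)}$ with
$\|(u,v)\|_2\le C\|f\|_2$.

{\bf(a)} Put $M=m+n$, and suppose first that $\ell=kM$. Cut $f$ into blocks,
$f=\sum_{i=0}^kz^{iM}f_i$ with $f_i\in\C_{M-1}[z]$, and let $(u_i,v_i)$ be the
preimage of $f_i$ under $S^{(0)}$. Then $(u,v)=\sum_{i=0}^kz^{iM}(u_i,v_i)$ is a
preimage of $f$ under $S^{(\ell)}$. The terms of this sum do not overlap, as
$u_i$ and $v_i$ have degree less than $M$. Thus
$$
   \|(u,v)\|_2^2=\sum_{i=0}^k\|(u_i,v_i)\|_2^2
   \le\gamma_0^2\sum_{i=0}^k\|f_i\|_2^2=\gamma_0^2\,\|f\|_2^2 .
$$
If $kM<\ell<(k+1)M$, write $f=g+z^\ell\widetilde g$, where $g$ collects the
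terms of degree less than $(k+1)M$ and $\widetilde g\in\C_{M-1}[z]$. Take the
preimage of $g$ just constructed, and add $z^\ell$ times the preimage of
$\widetilde g$ under $S^{(0)}$. The result is a preimage of $f$ under
$S^{(\ell)}$ of norm at most
$\gamma_0(\|g\|_2+\|\widetilde g\|_2)\le\sqrt2\,\gamma_0\|f\|_2$.

{\bf(b)} By Parseval's identity there is a point $a$ with $|a|=1$ and
$|p(a)|^2+|q(a)|^2\ge\|(p,q)\|_2^2>0$. Given $f\in\C_{m+n+\ell-1}[z]$, choose
$u\in\C_{n+\ell}[z]$ and $v\in\C_{m+\ell}[z]$ with
$$
   pu+qv=(z-a)f,\qquad \|(u,v)\|_2\le2\gamma_{\ell+1}\|f\|_2 .
$$
Evaluation at $a$ shows that $(u(a),v(a))=t\,(q(a),-p(a))$ for some $t\in\C$.
Since $u,v\in\C_d[z]$, the choice of $a$ and \eqref{holder} give
$$
   |t|\,\|(p,q)\|_2\le\sqrt{|u(a)|^2+|v(a)|^2}\le\sqrt{d+1}\,\|(u,v)\|_2 .
$$
Both $u-tq$ and $v+tp$ vanish at $a$, and their quotients by $z-a$ form a
preimage of $f$ under $S^{(\ell)}$. By Lemma~\ref{lem} its norm is at most
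\[
   d\,\|(u-tq,v+tp)\|_2\le d(1+\sqrt{d+1})\,\|(u,v)\|_2
   \le2d(1+\sqrt{d+1})\,\gamma_{\ell+1}\|f\|_2 . \qedhere
\]
\end{proof}

\section{Conclusions and open questions}

The separation of zeros from poles in \cite{BLM} follows from the identity
\eqref{identity} and H\"older's inequality, for both norms and wherever the
roots lie in $K$. Cutting a polynomial into blocks shows that enlarging a
Sylvester matrix raises the norm of its pseudo-inverse by a factor of at most
$\sqrt2$, although it may lower that norm exponentially. The results of
\cite{BLM} on perturbations, spherical derivatives and distances between
rational functions have not been considered here.

We have not determined the best constant in Theorem~\ref{thm_doublet} for each
degree, nor whether $\sqrt2$ is optimal in Theorem~\ref{thm_sylvester}(a). It
would also be useful to know the true order of the largest ratio
$\gamma_0/\gamma_1$, which Theorem~\ref{thm_sylvester}(b) bounds by a multiple
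of $\max(m,n)^{3/2}$.

\end{document}
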